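# On the Number of Minimal Solutions in Random Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the $l$-minimal and the $u$-minimal pure strategies of player 1 in an $n\times m$ vector-valued game. The losses are independent and uniform in $[0,1]^d$, with $d\ge2$ fixed and the componentwise order. As $m,n\to\infty$, the two shares of minimal strategies fall from 1 to 0 at different thresholds. The $l$-type threshold is $n=m^{\gamma+o(1)}$ with $0.528<\gamma<0.901$ if $d=2$, and has order $m^{d-1}$ if $d\ge3$. The $u$-type threshold is $\log n\sim(\log m)^{d-1}/(d-1)!$. In a large square game with two objectives, asymptotically half of the strategies are $u$-minimal, while a vanishing share is $l$-minimal.

## 1. Natural Criteria in a Random Game

We begin with the problem whose solutions are to be counted. Let $d\ge2$, $K=\mathbf R^d_+$ and $S=\{1,\dots,n\}$, and let $F$ map $S$ to finite subsets of $\mathbf R^d$. We consider

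$$\text{(SP)}\qquad \text{Minimize}\quad F(x)\qquad\text{subject to}\quad x\in S$$

under the two criteria of Kuroiwa [12].

**Definition 1.1. (Minimal Solutions)** For finite, possibly empty, sets $A,B$,

$$A\le^lB\iff B\subset A+K,\qquad A\le^uB\iff A\subset B-K.$$

For $*\in\{l,u\}$, a point $x_0\in S$ is *$*$-minimal* if every $x\in S$ with $F(x)\le^*F(x_0)$ satisfies $F(x_0)\le^*F(x)$. The number of such points is denoted by $N^*$.

**Example. (Random Vector-Valued Game)** Player 1 picks $x\in S$. Player 2 sees this and picks $b\in\{1,\dots,m\}$, and player 1 loses $f(x,b)\in\mathbf R^d$. Put

$$F(x)=\{f(x,1),\dots,f(x,m)\}.$$

In [12], $l$-minimal strategies are recommended when player 2 is cooperative, and $u$-minimal ones when player 2 is hostile.

Throughout the paper, the $f(x,b)$ are independent and uniform in $Q=[0,1]^d$. Only the order of the coordinates matters, so any other common law with independent atomless coordinates gives the same results.

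We ask which attitude of player 2 leaves more strategies to choose from. Reflection of the cube exchanges the two relations and reverses their direction, so $\mathsf EN^l=\mathsf EN^u$ when $n=2$. For large games the answers are very different. As $m\to\infty$, the share $N^*/n$ tends to 1 below the following thresholds and to 0 above them.

| | cooperative ($l$-type) | hostile ($u$-type) |
|---|---|---|
| $d=2$ | $n=m^{\gamma+o(1)}$, $\ 0.528<\gamma<0.901$ | $n=m^{1+o(1)}$ |
| $d\ge3$ | $n\asymp m^{d-1}$ | $\log n\sim(\log m)^{d-1}/(d-1)!$ |

The precise statements are Theorems 3.1, 3.2, 4.1 and 4.2. Theorems 3.2 and 4.1 also describe the transition itself. We do not determine the exact value of $\gamma$.

## 2. Comparison Probabilities of Random Sets

We first recall the closest known results.

(i) If $m=1$, both criteria reduce to Pareto minimality, and $\mathsf EN^*\sim(\log n)^{d-1}/(d-1)!$ (Barndorff-Nielsen and Sobel [3]; see [2] for finer results). The same numbers count undominated actions in random scalar games (Alon, Rudov and Yariv [1]).

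(ii) The running maximum of a sequence of independent uniform variables stays above that of an independent copy for $m$ steps with probability $\binom{2m}{m}4^{-m}$ (Ben-Naim, Krapivsky and Lemons [4]). This is a discrete version of the comparison of two random sets for $d=2$.

(iii) The probability that a Brownian motion stays above a given realization of another one has an almost sure decay exponent (Mallein and Miłoś [14]). We borrow their combination of a correlation inequality with subadditivity.

Solution concepts based on the two relations are developed for games and two-stage decisions in [8, 9], and for robust optimization in [10]. To our knowledge, the growth of $N^l$ and $N^u$ for fixed $d$ and $m\ge2$ has not been determined in the literature. An average as in (ii) does not suffice, because all competitors are compared with the same set.

An *$m$-sample* is a set of $m$ independent uniform points of $Q$. We write $|\cdot|$ for volume, $[0,y]$ for an order interval, and $v(y)=y_1\cdots y_d$.

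**Definition 2.1. (Comparison Probabilities)** For independent $m$-samples $A,B$, put

$$p^*_m=\mathsf P(A\le^*B\mid B).$$

Let $\Pi,\Pi'$ be independent Poisson processes of intensity 1 on $(0,\infty)\times[0,1]^{d-1}$. A subscript $t$ selects the points whose first coordinate is less than $t$. Put

$$q(t)=\mathsf P(\Pi'_t\le^l\Pi_t\mid\Pi).$$

Except in Proposition 2.2, limits involving $n$ are taken with $d$ fixed, $m\to\infty$ and $n=n(m)\to\infty$.

**Proposition 2.1. (Share of Minimal Solutions)** We have $\mathsf EN^*/n=\mathsf E(1-p^*_m)^{n-1}$. If $|\log(np^*_m)|\to\infty$ in probability and $\mathsf P(np^*_m<1)\to c$, then $N^*/n\to c$ in probability.

*Proof.* Two $l$-equivalent sets have the same least first coordinate, and two $u$-equivalent sets have the same greatest one. Hence, almost surely, $x$ is minimal exactly when no $x'\ne x$ satisfies $F(x')\le^*F(x)$. Conditioning on $F(x)$ gives the formula.

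Let $p$ be the value of $p_m^*$ at $B=F(x)$, and let $I_x$ be the indicator of $np<1$. The probability that $I_x$ differs from the indicator of minimality of $x$ is at most

$$\mathsf E[np;\,np<1]+\mathsf E[e^{-np/2};\,np\ge1]\to0.$$

The $I_x$ are independent and identically distributed, so Chebyshev's inequality completes the proof. ∎

The two criteria already differ when player 2 has two strategies.

**Proposition 2.2. (Fixed Number of Replies)** For fixed $m$ and $d$, as $n\to\infty$,

$$\mathsf EN^l\asymp(\log n)^{d-1},\qquad \mathsf EN^u\asymp(\log n)^{m(d-1)}.$$

*Proof.* For uniform $y$, we have $\mathsf P(v(y)\le t)\asymp t\log^{d-1}(1/t)$ as $t\to0$.

Let $w$ be the componentwise minimum of $B$. There are $m^m$ ways of assigning a point of $A$ to each point of $B$. For each assignment, the conditional probability that all assigned points lie below their targets is at most $v(w)$. Thus $v(w)\le p_m^l\le m^mv(w)$. The variables $1-(1-w_i)^m$ are independent and uniform, and lie between $w_i$ and $mw_i$. Hence

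$$\mathsf P(p^l_m\le t)\asymp t\log^{d-1}(1/t).$$

Next, $(p^u_m)^{1/m}=|\bigcup_{b\in B}[0,b]|$ lies between $\max_Bv$ and $m\max_Bv$. Hence

$$\mathsf P(p^u_m\le t)\asymp t\log^{m(d-1)}(1/t).$$

Insert these estimates in $\mathsf E(1-p)^{n-1}=(n-1)\int_0^1\mathsf P(p\le t)(1-t)^{n-2}dt$. ∎

For $d=2$ we use the classical description of minimal points as records. List the minimal points of $\Pi$ as $(x_k,y_k)$, $k\ge1$, with $x_k$ increasing, and put $(x_0,y_0)=(0,1)$. By the strong Markov property, the variables

$$X_k=(x_k-x_{k-1})y_{k-1},\qquad U_k=y_k/y_{k-1}$$

are all independent. Each $X_k$ is standard exponential, and each $U_k$ is uniform on $[0,1]$. Extend $(X_k,U_k)$ by independent copies to all $k\in\mathbf Z$, and put

$$\zeta_k=\sum_{i\le k}X_iU_iU_{i+1}\cdots U_k,\qquad \xi=\zeta_0 .$$

The series has mean 1, and the stationary sequence $(\zeta_k)$ satisfies $\zeta_k=U_k(\zeta_{k-1}+X_k)$. This recursion preserves the standard exponential law and forgets its initial value. So each $\zeta_k$ is standard exponential. By induction,

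$$\zeta_k=(\xi+x_k)y_k\qquad(k\ge0).\tag{1}$$

Let $\kappa(T)$ be the number of $k\ge1$ with $x_k<T$. Let $V(T)$ be the area of the part of $(0,T)\times[0,1]$ outside $\Pi+K$.

**Proposition 2.3. (Planar Staircase)** Almost surely, as $T\to\infty$, we have $\kappa(T)\sim V(T)\sim\log T$ and

$$V(T)-\log T=\sum_{j=1}^{\kappa(T)}(X_j+\log U_j)+O(\log\log T).$$

*Proof.* By the Borel–Cantelli lemma, $X_k$, $\log U_k$ and $\log\zeta_k$ are $O(\log k)$. Write $\kappa=\kappa(T)$. From (1) and $x_\kappa<T\le x_{\kappa+1}$ we get

$$\log T=-\sum_{j=1}^{\kappa}\log U_j+O(\log\kappa),\qquad V(T)=\sum_{j=1}^{\kappa}X_j+O(\log\kappa).$$

Apply the strong law of large numbers. ∎

Finally, let $\Gamma=\Gamma_m$ be the $(m+1)$-st smallest first coordinate in $\Pi$. Dividing the first coordinates of $\Pi_\Gamma$ by $\Gamma$ gives an $m$-sample, and $\Gamma=m+o(m^{2/3})$ almost surely.

## 3. Threshold Theorems for $l$-Type Solutions

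**Theorem 3.1. (Number of $l$-type Solutions 1)** Let $d=2$. There is a constant $\gamma\in(0.528,\,0.901)$ such that

$$-\log p^l_m/\log m\to\gamma\quad\text{in probability}.$$

Consequently, in probability,

- $N^l/n\to1$ if $\limsup\,(\log n/\log m)<\gamma$;
- $N^l/n\to0$ if $\liminf\,(\log n/\log m)>\gamma$.

*Proof. Step 1: a stationary problem.* For $0\le j<k$ put

$$Y_{j,k}=-\log\mathsf P'\big(\Pi'\text{ meets }[0,\xi+x_i]\times[0,y_i]\text{ for all }j<i\le k\big),$$

where $\mathsf P'$ is probability over $\Pi'$ alone. Increasing events of a Poisson process are positively correlated (the Harris–FKG inequality, [13]). Therefore $Y_{0,k}\le Y_{0,j}+Y_{j,k}$.

The area-preserving map $(x,y)\mapsto(xy_j,y/y_j)$ sends the corner $(\xi+x_i,y_i)$, $i>j$, to

$$\Big(\zeta_j+\sum_{r=j+1}^i\frac{X_r}{U_{j+1}\cdots U_{r-1}},\ \ U_{j+1}\cdots U_i\Big).$$

So $Y_{j,k}$ is obtained from $Y_{0,k-j}$ by shifting the sequence $(X_i,U_i)$ by $j$. This shift is ergodic. Also $Y_{0,1}=-\log(1-e^{-\zeta_1})$ has mean 1. Kingman's subadditive ergodic theorem [11] gives

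$$Y_{0,k}/k\to\gamma:=\inf_{j\ge1}\mathsf EY_{0,j}/j\qquad\text{almost surely.}$$

*Step 2: removal of $\xi$.* The number $q(T)$ is the probability that $\Pi'$ meets every rectangle $R_i=[0,x_i]\times[0,y_i]$ with $1\le i\le\kappa(T)$. For $T>x_1$ we claim that

$$q(T)\le e^{-Y_{0,\kappa(T)}}\le(1+\xi/x_1)\,q(T).$$

The first inequality is an inclusion of events.

For the second, note that the points to the left of $x_1$ matter only through their least second coordinate $s$, which has density $x_1e^{-x_1s}$ on $[0,1]$. For the enlarged rectangles this density becomes $(\xi+x_1)e^{-(\xi+x_1)s}$, and the rest of the configuration is merely translated. The ratio of the densities is at most $1+\xi/x_1$, which proves the claim.

Proposition 2.3 now gives

$$q(T)=T^{-\gamma+o(1)}\qquad\text{almost surely.}\tag{2}$$

*Step 3: samples of fixed size.* Realize $B$ by rescaling $\Pi_\Gamma$. Then $p_m^l$ is the probability that $m$ uniform points of $(0,\Gamma)\times[0,1]$ meet all $R_i$ with $1\le i\le\kappa(\Gamma)$. The union $R$ of these rectangles has area $r\le V(\Gamma)=O(\log m)$.

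The number of sample points in $R$ is binomial, and the number of points of $\Pi'$ in $R$ is Poisson. Given the number, the points are independent and uniform in $R$ in both cases. The ratio of the two probabilities of having $k$ points is

$$\frac{m(m-1)\cdots(m-k+1)}{\Gamma^k}\Big(1-\frac r\Gamma\Big)^{m-k}e^{r},$$

which tends to 1 uniformly for $k\le m^{1/4}$. By the exponential Markov inequality, either number exceeds $m^{1/4}$ with probability at most $\exp(-m^{1/4}+O(\log m))$. In view of (2), almost surely

$$p^l_m=(1+o(1))\,q(\Gamma)=m^{-\gamma+o(1)}.$$

Proposition 2.1 gives the statements on $N^l$.

*Step 4: the upper bound on $\gamma$.* The three rectangles defining $Y_{0,3}$ all contain $[0,\xi+x_1]\times[0,y_3]$, whose area is $c=\zeta_1U_2U_3$. We have $1-e^{-c}\ge ce^{-c/2}$, and $-\mathsf E\log\zeta_1=0.5772\ldots$ is Euler's constant. Hence

$$3\gamma\le\mathsf E(-\log c+c/2)=0.5772\ldots+2+\tfrac18,$$

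so $\gamma<0.901$.

*Step 5: the lower bound on $\gamma$.* If $\Pi$ is given intensity $\rho$, the configuration of minimal points of $\Pi_T$ has density $\rho^{\kappa(T)}e^{-\rho V(T)}$. Its likelihood ratio with respect to intensity 1 is therefore

$$Z_T=\rho^{\kappa(T)}e^{-(\rho-1)V(T)}.$$

Thus $\mathsf E[Z_Tq(T)]$ is the probability, when $\Pi$ has intensity $\rho$, that all minimal points of $\Pi_T\cup\Pi_T'$ belong to $\Pi'$.

We estimate this by counting records, as in [1, 4]. The union has a Poisson number $J$ of points, with mean $(1+\rho)T$. Each point belongs to $\Pi$ independently with probability $\alpha=\rho/(1+\rho)$. The $j$-th point from the left is minimal with probability $1/j$, independently over $j$. By Jensen's inequality,

$$\mathsf E[Z_Tq(T)]=\mathsf E\prod_{j=1}^J\Big(1-\frac\alpha j\Big)\le\mathsf E(J+1)^{-\alpha}\le\Big(\mathsf E\frac1{J+1}\Big)^{\alpha}\le T^{-\alpha}.$$

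On the other hand, (2) and Proposition 2.3 show that almost surely

$$T^\alpha Z_Tq(T)=T^{\alpha+\log\rho-\rho+1-\gamma+o(1)}.$$

By Fatou's lemma, the limiting exponent cannot be positive. Taking $\rho=5/4$ gives

$$\gamma\ge\tfrac59+\log\tfrac54-\tfrac14>0.528.\qquad∎$$

A single point of $A$ lies below all of $B$ with probability of order $m^{1-d}$. Since $\gamma<1$, in the plane it is much cheaper to use many points. We show next that this advantage is reduced to a constant factor when $d\ge3$.

**Theorem 3.2. (Number of $l$-type Solutions 2)** Let $d\ge3$. The variable $W=\int_0^\infty q(t)\,dt$ is positive and has finite mean. If $W_1,\dots,W_d$ are independent copies of $W$, then

$$m^{d-1}p^l_m\to W_1\cdots W_d\ \text{ in distribution},\qquad m^{d-1}\mathsf Ep^l_m\to(\mathsf EW)^d .$$

Consequently,

- $N^l/n\to1$ in probability if $n/m^{d-1}\to0$;
- $\mathsf EN^l/n\to\mathsf E\exp(-\lambda W_1\cdots W_d)$ if $n/m^{d-1}\to\lambda\in(0,\infty)$;
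- $N^l/n\to0$ in probability if $n/m^{d-1}\to\infty$.

We need two lemmas. Let $\Delta=\{s\in K\mid\sum s_i=1\}$, with uniform probability measure $\sigma$. For $a\in K$ put $\tau(a)=(\sum a_i-1)_+$. The set $\Delta\cap(a-K)$ is contained in the inverted simplex $a-\tau(a)\Delta$, so

$$\sigma(\Delta\cap(a-K))\le\tau(a)^{d-1}.\tag{3}$$

The point $a=(1,\dots,1)$ covers all of $\Delta$ at cost $\tau(a)=d-1$. The first lemma says that every approximate cover of nearly this cost contains almost such a point.

**Lemma 3.1. (Covering by Inverted Simplices)** Let $d\ge3$ and $0<\delta<1$. There is $\eta>0$ with the following property. If $P\subset K$ is finite and

$$\sum_{a\in P}\tau(a)\le d-1+\eta,\qquad\sigma(\Delta\setminus(P-K))\le\eta,$$

then some $a\in P$ has all coordinates at least $1-\delta$.

*Proof.* Give each edge of $\Delta$ length 1. For $b\in Q$, the part of the edges lying in $b-K$ has length

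$$g(b)=\sum_{i<j}(b_i+b_j-1)_+ .$$

This vanishes if $\tau(b)=0$. On a slice $\{b\in Q\mid\sum b_i=1+\tau\}$, the convex function $g$ is largest at a vertex. A vertex has $k$ coordinates equal to 1, one further coordinate $\varphi\in[0,1]$, and zeros elsewhere. There $g=\binom k2+k\varphi$ and $\tau=k-1+\varphi$. Hence $g(b)\le G(\tau(b))$, where $G$ interpolates $\tau(\tau+1)/2$ linearly between the integers.

The function $G$ is convex and agrees with $\frac d2\tau$ at $0$ and at $d-1$. Since $d\ge3$, we have $G(1)=1<d/2$. So $G(\tau)/\tau$ is nondecreasing and is less than $d/2$ on $(0,d-1)$. Thus there is $c\in(0,d/2)$ such that

$$g(b)\le c\,\tau(b)\qquad\text{whenever }\tau(b)\le d-1-\delta/2.\tag{4}$$

Choose $r\in(0,\delta/2)$ so small that

$$(1-r)\binom d2>\frac{c\,(d-1+r^d)}{1-r},\tag{5}$$

and put $\eta=r^d$.

Let $z$ be uniform in $\Delta$. For fixed $s\in\Delta$, the point $rz+(1-r)s$ is uniform on a subset of $\Delta$ of measure $r^{d-1}$. It therefore lies outside $P-K$ with probability at most $r$. By Fubini's theorem we can fix $z$ so that the edge points $s$ with $rz+(1-r)s\in P-K$ have total length at least $(1-r)\binom d2$.

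For each $a\in P$ with $a\ge rz$, define $b(a)\in Q$ by

$$b(a)_i=\min\Big\{1,\frac{a_i-rz_i}{1-r}\Big\}.$$

Each of the edge points above lies in some $b(a)-K$. Hence $\sum_a g(b(a))\ge(1-r)\binom d2$. Also $\tau(b(a))\le\tau(a)/(1-r)$. By (4) and (5), some $a$ must have $\tau(b(a))>d-1-\delta/2$. All coordinates of this $b(a)$ exceed $1-\delta/2$, and so $a_i\ge(1-r)(1-\delta/2)\ge1-\delta$. ∎

Put $M=m^{1/(2d)}$ and $C_m=[0,M/m]^d$.

**Lemma 3.2. (One Exceptional Point)** Let $d\ge3$. Let $A,B$ be independent, and either both $m$-samples or both Poisson processes of real intensity $m$ on $Q$. Then

$$\mathsf P(A\le^lB,\ A\cap C_m=\emptyset)=o(m^{1-d}).$$

*Proof.* In both cases, every measurable $\phi\ge0$ satisfies

$$\mathsf E\exp\sum_{y\in A}\phi(y)\le\exp\Big(m\int_Q(e^{\phi}-1)\,dy\Big).\tag{6}$$

Take $\eta$ from Lemma 3.1 for $\delta=1/(2d)$. Fix $h,\varepsilon>0$ and $\beta\in(0,1)$ such that

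$$e^{-h}\int_0^\infty t^{d-1}(1+t)^{d-1}e^{-t/2}dt\le\frac\eta4,\qquad\frac{\eta\,\varepsilon^{2-d}}8\ge d,\qquad\beta(d-1+\eta)>d-1 .$$

We pass to logarithmic coordinates, as is usual for random maxima [2]. Put

$$\Lambda=\log m+h,\qquad a(y)=\Lambda^{-1}(-\log y_1,\dots,-\log y_d),\qquad t(y)=\Lambda\,\tau(a(y)).$$

For uniform $y$, the variable $-\log v(y)$ has the gamma law of shape $d$. It is independent of the radial projection of $a(y)$ to $\Delta$, which has law $\sigma$. On $(0,\infty)$, the image of $m\,dy$ under $t$ is thus

$$\nu(dt)=e^{-h-t}\frac{(\Lambda+t)^{d-1}}{(d-1)!}\,dt .$$

*Almost all of $\Delta$ is covered.* Let $D=Q\setminus(A+K)$. Since $\mathsf P(A\le^lB\mid A)\le e^{-m|D|}$, we may assume $m|D|\le d\log m$, at a cost of $m^{-d}$ in probability.

We have $y\in D$ exactly when $a(y)\notin a(A)-K$. If $s\in\Delta$ lies outside $a(A)-K$, so does $\lambda s$ for every $\lambda\ge1$. Therefore

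$$m|D|\ge\sigma(\Delta\setminus(a(A)-K))\cdot\frac{e^{-h}\Lambda^{d-1}}{(d-1)!}.$$

As $d\ge3$, it follows that $\sigma(\Delta\setminus(a(A)-K))\le\eta/2$ for large $m$.

*Points with small $t$ cover little.* Let $H$ be the sum of $t(y)^{d-1}$ over the $y\in A$ with $t(y)\le\varepsilon\Lambda$. Put $\theta=(\varepsilon\Lambda)^{2-d}/2$. For $0\le t\le\varepsilon\Lambda$ we have $\theta t^{d-1}\le t/2$, and hence

$$e^{\theta t^{d-1}}-1\le\theta t^{d-1}e^{t/2}.$$

Using (6), the bound $\Lambda+t\le\Lambda(1+t)$ and the choice of $h$, we get $\mathsf Ee^{\theta H}\le\exp(\theta\eta\Lambda^{d-1}/4)$. Thus

$$\mathsf P(H>\eta\Lambda^{d-1}/2)\le\exp(-\eta\,\varepsilon^{2-d}\Lambda/8)\le m^{-d}.$$

Outside this event, (3) shows that these points cover a part of $\Delta$ of measure at most $\eta/2$.

*The other points have small total cost.* Let $P=\{a(y)\mid y\in A,\ t(y)>\varepsilon\Lambda\}$. By (6),

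$$\mathsf E\exp\Big(\beta\Lambda\sum_{a\in P}\tau(a)\Big)\le\exp\int_{\varepsilon\Lambda}^\infty e^{\beta t}\,\nu(dt)\to1 .$$

So the event $\sum_{a\in P}\tau(a)>d-1+\eta$ has probability $O(m^{-\beta(d-1+\eta)})=o(m^{1-d})$.

Outside the three discarded events, $P$ satisfies the hypotheses of Lemma 3.1. Then some $y\in A$ has $y_i\le e^{-(1-\delta)\Lambda}\le M/m$ for all $i$, that is, $y\in C_m$. ∎

*Proof of Theorem 3.2.* We have $q(t)=1$ while $\Pi_t$ is empty, so $W>0$. Rescaling the first coordinate and applying the Poisson case of Lemma 3.2 gives

$$\mathsf Eq(t)\le o(t^{1-d})+t\,|C_t|=O(t^{3/2-d}).$$

Hence $\mathsf EW<\infty$.

Now let $A,B$ be $m$-samples, and let $J$ be the number of points of $A$ in $C_m$. Put $r_m=\mathsf E[J\,1_{\{A\le^lB\}}\mid B]$. Since $\mathsf EJ(J-1)\le(m|C_m|)^2=m^{3-2d}$, Lemma 3.2 gives

$$\mathsf E|p^l_m-r_m|\le\mathsf P(A\le^lB,\ J=0)+\mathsf EJ(J-1)=o(m^{1-d}).\tag{7}$$

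With $A'$ an $(m-1)$-sample independent of $B$, symmetry gives

$$m^{d-1}r_m=\int_{[0,M]^d}\mathsf P\big(\{t/m\}\cup A'\le^lB\mid B\big)\,dt.\tag{8}$$

For a finite set $P\subset Q$, form $P^i$ as follows. Keep the points in the slab $\{y_i<M/m\}$, multiply their $i$-th coordinate by $m$, and move this coordinate to the first place.

A point $b$ fails to lie above $t/m$ exactly when $b_i<t_i/m$ for some $i$. Any point below $b$ then satisfies the same inequality. So the event in (8) is

$$(A'^{\,i})_{t_i}\le^l(B^i)_{t_i}\qquad\text{for all }i=1,\dots,d.$$

We claim that each of the tuples $(A'^{\,i})_i$ and $(B^i)_i$ is within total variation distance $O(M^2/m)$ of $d$ independent copies of $\Pi_M$. Indeed, the overlaps of the slabs have volume $O(M^2/m^2)$. In either model they are empty with probability $1-O(M^2/m)$. The remaining parts of the slabs are disjoint and have total volume $w\le dM/m$. The number of sample points there is binomial, and its law is within $mw^2+w$ of the Poisson law of mean $mw$. Given their number, the points are independent and uniform in both models. This proves the claim.

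Applying the claim to $A'$ in (8), we obtain, uniformly in $B$,

$$m^{d-1}r_m=\prod_{i=1}^d\int_0^M\mathsf P\big(\Pi'_t\le^l(B^i)_t\mid B\big)\,dt+O(M^{d+2}/m).$$

The error tends to 0, because $d+2<2d$.

Applying the claim to $B$, we can couple the product with a product of $d$ independent copies of $\int_0^Mq(t)\,dt$, with failure probability $O(M^2/m)$. Both products are at most $M^d$, so their means differ by $o(1)$. Since $\int_0^Mq(t)\,dt$ increases to $W$, both limits for $p_m^l$ follow from (7).

The statements on $N^l$ follow from $\mathsf EN^l/n=\mathsf E(1-p_m^l)^{n-1}$, together with $0<W<\infty$ and $0\le N^l/n\le1$. ∎

## 4. Threshold Theorems for $u$-Type Solutions

One exceptional point cannot produce $A\le^uB$, because every point of $A$ has to lie in $B-K$. In fact $p^u_m=|Q\cap(B-K)|^m$. Reflecting the cube, we get

$$p^u_m\overset{\text{law}}{=}(1-|D|)^m,\qquad D=Q\setminus(B+K).\tag{9}$$

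The volume $|D|$ can be treated by the standard methods for random maxima.

**Theorem 4.1. (Number of $u$-type Solutions 1)** Let $d=2$, and let $\Phi$ be the standard normal distribution function. If

$$\frac{\log(n/m)}{\sqrt{2\log m}}\to c\in[-\infty,\infty],$$

then $N^u/n\to1-\Phi(c)$ in probability.

*Proof.* Realize $B$ in (9) by rescaling $\Pi_\Gamma$, so that $|D|=V(\Gamma)/\Gamma$. By Proposition 2.3, almost surely,

$$-m\log(1-|D|)=V(\Gamma)+o(1)=\log m+\sum_{j=1}^{\kappa(\Gamma)}(X_j+\log U_j)+O(\log\log m).$$

The summands are independent and identically distributed, with mean 0 and variance 2. Also $\kappa(\Gamma)/\log m\to1$. By Anscombe's theorem [7], the central limit theorem remains valid when the number of summands is random and asymptotic in probability to a deterministic sequence tending to infinity. Therefore

$$\frac{-\log p^u_m-\log m}{\sqrt{2\log m}}$$

is asymptotically standard normal. It follows that $|\log(np^u_m)|\to\infty$ in probability and $\mathsf P(np^u_m<1)\to1-\Phi(c)$. Apply Proposition 2.1. ∎

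**Theorem 4.2. (Number of $u$-type Solutions 2)** Let $d\ge2$ and $L_m=(\log m)^{d-1}/(d-1)!$. Then $-\log p^u_m/L_m\to1$ in probability. Consequently, in probability,

- $N^u/n\to1$ if $\limsup\,(\log n/L_m)<1$;
- $N^u/n\to0$ if $\liminf\,(\log n/L_m)>1$.

*Proof.* The substitution $s=t/m$ and dominated convergence give

$$m\,\mathsf E|D|=m\int_0^1(1-s)^m\frac{(-\log s)^{d-1}}{(d-1)!}\,ds\sim L_m .$$

Let $I$ be the increase of $|D|$ when the first sample point is deleted. The Efron–Stein inequality [5, Theorem 3.1], [6] bounds a variance by the sum of the mean squared changes under deletion of each variable. Thus $\operatorname{Var}|D|\le m\,\mathsf EI^2$. Writing $y\wedge y'$ for the componentwise minimum, we have

$$\mathsf EI^2=\int_Q\int_Qv(y\wedge y')\big(1-|[0,y]\cup[0,y']|\big)^{m-1}dy\,dy'.$$

Put $s_i=-\log y_i$ and $s'_i=-\log y'_i$. Then $dy=v(y)\,ds$, the union has volume at least $(v(y)+v(y'))/2$, and

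$$v(y\wedge y')=\sqrt{v(y)v(y')}\;e^{-\|s-s'\|_1/2}.$$

Let $\psi(s)=v(y)^{3/2}e^{-(m-1)v(y)/2}$. Using $2\psi(s)\psi(s')\le\psi(s)^2+\psi(s')^2$, we obtain

$$\mathsf EI^2\le\int_K\int_K\psi(s)\psi(s')e^{-\|s-s'\|_1/2}ds\,ds'\le4^d\int_Qv(y)^2e^{-(m-1)v(y)}dy=O(m^{-3}L_m).$$

Hence $\operatorname{Var}(m|D|)=O(L_m)$, so $m|D|/L_m\to1$ in probability. The assertions follow from (9) and Proposition 2.1. ∎

We can now answer the question of Section 1.

**Corollary 4.1. (Cooperative and Hostile Replies)** For the random game of Section 1, the following limits hold in probability as $m,n\to\infty$ with $d$ fixed.

(i) If $n=m$ and $d=2$, then $N^l/n\to0$ and $N^u/n\to1/2$. If $n=m$ and $d\ge3$, both shares tend to 1.

(ii) Let $n=m^{c+o(1)}$, where $\gamma<c<1$ if $d=2$, and $c>d-1$ if $d\ge3$. Then $N^l/n\to0$ and $N^u/n\to1$.

(iii) For every $d\ge2$ and every growth rate of $n$, we have $\min\{N^l/n,\ 1-N^u/n\}\to0$.

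*Proof.* Parts (i) and (ii) are special cases of the four theorems. For (iii), put $c=0.95$ if $d=2$, and $c=d$ otherwise. Along the indices with $n\le m^c$ we have $N^u/n\to1$. Along the remaining indices we have $N^l/n\to0$. ∎

Thus, by the time the hostile criterion discards a positive share of the strategies, the cooperative criterion has discarded almost all of them.
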